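\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\begin{document}

\title{A Fractional Small-Gain Limit for Decentralized Networked Control: Coupled Scalar Subsystems under Stochastic Delays and Poisson Pulsing Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what rate of Poisson pulsing denial-of-service (Pp-DoS) attacks a decentralized networked control system can withstand when both the control law and the triggered strategies are free. The plant consists of $N$ scalar subsystems with a common unstable pole $a$. Each is measured over its own network, the networks are independent and statistically identical, and the stochastic delays are shorter than the minimum inter-event time $\tau_{miet}$. The coupling is uncertain and causal, may have first-order memory, and is bounded through a gain matrix. If an attack destroys a packet with probability $q$, define $p$ by $q\,\ee^{pa\tau_{miet}}=1$, and let $\rho_p$ be the spectral radius of the entrywise $p$th power of the gain matrix. When $\rho_p$ exceeds an explicit constant independent of $N$, every control law and triggered strategy is defeated almost surely by some admissible coupling. When the incoming gains are combined in an $\ell_r$ norm with $r\geq p$, and $\rho_p$ is below a constant times $(\ln D)^{-\max\{1,p\}}$, where $D\geq8$ bounds the out-degree, a decentralized periodic design gives uniform global asymptotic stability in probability. Examples show that this logarithmic factor has the exact order for $p\leq1$, and is exact up to a power of $\ln\ln D$ for $p>1$. As the coupling weakens, the critical value of $p$ approaches the root of $\rho_p=1$, provided that this root stays below a fixed number less than $r$. If the coupling is bounded only in Euclidean norm, the largest tolerable gain has order $N^{1/2-1/p}$ for $p<2$, and it is bounded away from zero uniformly in $N$ if and only if $p>2$.
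\end{abstract}

\begin{IEEEkeywords}
Denial-of-service attack, Poisson process, stochastic network delay, stability in probability, small-gain theorem.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{ecentralized} networked control systems close their loops over several channels, each of which can be attacked separately. Zhang, Jin and Su \cite{zjs} studied such systems when every channel has stochastic delays and suffers Poisson pulsing denial-of-service (Pp-DoS) attacks, in which a pulse destroys the packet in flight. For nonlinear plants with an emulated controller, they proposed time-regularized event-triggered strategies and a sufficient condition for uniform global asymptotic stability in probability (UGASp) in the sense of \cite{teel}. Their Condition 3, which is related to the conditions of \cite{dpt}, \cite{dolk} for deterministic attacks, is imposed on one network at a time. It keeps the product of the attack rate and the retransmission waiting time below one. They also remark, without proof, that attacks which are too frequent can defeat every control law and every triggered strategy. The present paper locates this limit for a class of uncertain interconnections.

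Exact conditions for loops with several random links are available in mean square \cite{elia}, \cite{antunes}, \cite{bamieh}. For independent multiplicative uncertainties they involve the spectral radius of a matrix of \emph{squared} gains \cite{elia}, \cite{bamieh}. For a single channel, limits for general moments appear in \cite{sahai}, \cite{martins}. It is also known that the estimation error remains bounded in probability beyond the mean-square threshold, with a power-law tail \cite{kar}, \cite{mo}. Under attacks, almost sure stability of a single loop is treated in \cite{cetinkaya}, and a sufficient small-gain condition for interconnected subsystems sharing one channel is given in \cite{feng}. We know of no earlier result that determines, over all designs, how much of the range beyond the mean-square threshold survives when many attacked loops are coupled.

We study $N$ scalar subsystems with a common pole $a>0$ and independent, statistically identical networks whose delays are shorter than the minimum inter-event time. The coupling is uncertain, causal and possibly dynamic, with gain matrix $C=[c_{ij}]$. The attack rate $\lambda$, the delay $\tau$ and the minimum inter-event time $\tau_{miet}$ determine the exponent
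\begin{equation}\label{p0}
p=\frac{-\ln(1-\E\,\ee^{-\lambda\tau})}{a\,\tau_{miet}} ,
\end{equation}
which decreases as the attacks intensify. The mean-square threshold of a single loop is $p=2$.

The first contribution is a converse for all designs (Theorem 2). If the spectral radius $\rho_p$ of $[c_{ij}^{\,p}]$ exceeds an explicit constant, then some admissible coupling makes the state unbounded almost surely. The controller may be centralized, nonlinear and randomized, and the local triggers may depend on the state and encode arbitrary data. Large moments do not imply almost sure divergence, so the proof constructs a coupling that causally hands a growing amplitude from one interrupted network to the next.

The second contribution is a nearly matching stability guarantee (Theorems 1 and 3). Suppose that the incoming gains are combined in an $\ell_r$ norm with $r\geq p$. Then a decentralized periodic design achieves UGASp when $\rho_p$ is below a constant divided by $(\ln D)^{\max\{1,p\}}$, where $D\geq8$ bounds the out-degree. We construct graphs for which this logarithmic factor is needed, exactly in order for $p\leq1$ and up to a power of $\ln\ln D$ for $p>1$. The use of fractional moments is borrowed from localization theory \cite{am}, where a similar logarithm is known on trees \cite{aat}.

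The third contribution identifies the critical attack rate (Theorems 4 and 5). As the coupling weakens, the critical exponent approaches the root of $\rho_p=1$, uniformly over all graphs for which that root is at most a fixed $d_0<r$. This is the equation by which Mauldin and Williams compute the Hausdorff dimension of a graph-directed fractal \cite{mw}. When only the Euclidean gain of the coupling is bounded, the tolerable gain has order $N^{1/2-1/p}$ for $p<2$, and a margin independent of $N$ exists exactly when $p>2$. For this class, $p=2$ is therefore the end of all possible improvements of a network-by-network condition that ignores $N$.

Section \ref{s2} describes the plant, the attacks and the admissible designs. Section \ref{s3} states the two conditions and proves the results. Section \ref{s4} evaluates the limits for the network data of \cite{zjs}, and Section \ref{s5} concludes.

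\section{Preliminaries}\label{s2}

\subsection{Notations}

We write $\bar N:=\{1,\ldots,N\}$, $|\cdot|$ for the Euclidean norm, $|\cdot|_r$ for the $\ell_r$ norm, and $\circ$ for the entrywise product. For a nonnegative matrix $C=[c_{ij}]$ and $\theta>0$, $\rho_\theta$ is the spectral radius of $[c_{ij}^{\,\theta}]$. The out-degree of $C$ is the largest number of nonzero entries in a column. Except in Section \ref{s4}, time is measured in units of $\tau_{miet}$, so $\tau_{miet}=1$. The interval $[k,k+1)$, $k\in\mathbb Z_{\geq0}$, is called slot $k$.

We use the following consequence of the strong law for martingales.

(SL) If $L_m\geq0$ are adapted, have conditional means at most $1$ given the past, and have bounded second moments, then $\limsup_{M}\frac1M\sum_{m<M}L_m\leq1$ almost surely.

\subsection{Networked Control Configuration}

Fix $a,\beta>0$, and put $A:=\ee^{a}$ and $B:=\ee^{-\beta}$. For $i\in\bar N$, the plant is
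\begin{equation}\label{plant}
\begin{split}
\dot x_i&=ax_i+u_i+w_i,\\
\dot\zeta_i&=\beta(|x_i|-\zeta_i),\qquad y_i:=\max\{|x_i|,\zeta_i\},
\end{split}
\end{equation}
with $x_i\in\mathbb R$, $\zeta_i\geq0$ and state $z:=(x,\zeta)$. Here $u_i$ is the control input and $w_i$ is the coupling. The filter $\zeta_i$ is a standard device for bounding unmodeled dynamics \cite{jp}. It allows a subsystem to influence its neighbors for some time after its own state has been brought back to zero.

\textbf{Assumption 1.} The signal $w$ is measurable and causal: $w(t)$ depends only on the history up to time $t$ and on a random seed independent of the delays and attacks. It satisfies
\begin{equation}\label{S}
|w_i|\leq\big|(c_{ij}y_j)_{j\in\bar N}\big|_r,\qquad i\in\bar N,
\end{equation}
for a given nonnegative matrix $C$ and a given $r\in[1,\infty]$. In Theorem 5, (\ref{S}) is replaced by
\begin{equation}\label{U}
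|w|\leq\varepsilon|y|.
\end{equation}

Such signals are called admissible. Thus (\ref{plant}) is a differential inclusion and, as in \cite{zjs}, \cite{teel}, stability must hold for all of its causal solutions.

\subsection{Pp-DoS Attack}

Sensor $i$ sends packets to the controller over network $\mathcal N_i$.

\textbf{Assumption 2.} The packet delays are independent copies of a random variable $\tau$ with $0<\tau\leq\tau_{mad}<1$. The attack instants on the $N$ networks are independent Poisson processes of rate $\lambda>0$, independent of the delays. A packet is lost exactly when its network is attacked during its flight. The sensor learns the outcome at the end of the delay.

The loss probability and the exponent (\ref{p0}) are then
\begin{equation}\label{qp}
q:=1-\E\,\ee^{-\lambda\tau},\qquad qA^p=1 .
\end{equation}
The map $\lambda\mapsto p$ is a continuous decreasing bijection of $(0,\infty)$.

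\subsection{Triggered Strategy}

A \emph{design} consists of a control law and $N$ triggered strategies.

\textbf{Assumption 3.} The input $u$ is a locally bounded, measurable, causal function of the contents and arrival times of the packets delivered on all networks. Strategy $i$ chooses its transmission instants, at least one time unit apart, and the contents of its packets. It does so measurably and causally from the path of $(x_i,\zeta_i)$, its own acknowledgements, and all data held by the controller. The components may share a random seed independent of the delays and attacks.

This covers time-regularized dynamic triggers, zero-order holds and model-based controllers. If there are two waiting times, as in \cite{zjs}, then $\tau_{miet}$ is the smaller one. No component can foresee the attacks.

\textbf{Proposition 1.} Under Assumptions 1--3, the closed loop can be realized with i.i.d. pairs $(\tau_{ik},\ell_{ik})$, $i\in\bar N$, $k\geq0$, where $\ell_{ik}\in\{0,1\}$ and $\Pb(\ell_{ik}=1)=q$. The packet sent on $\mathcal N_i$ in slot $k$, if any, has delay $\tau_{ik}$ and is lost exactly when $\ell_{ik}=1$.

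\textbf{Proof:} A network transmits at most once per slot. Each transmission instant is a stopping time, and at that instant the previous flight on the same network has ended. By the strong Markov property and the independence of the networks, the delay and the loss indicator of the new packet have a fixed joint law. They are independent of the past and of the pairs of all other packets already sent. Assign independent dummy pairs to the unused slots. \qed

We call $\ell_{ik}$ a \emph{mark}. A causal signal $w$ has access to the marks of slot $k$ by time $k+2$, since the dummy marks can be taken from its own seed.

\section{Mathematical Formulation}\label{s3}

Assumptions 1--3 are in force throughout this section.

\textbf{Definition 1.} The plant is \emph{stabilizable} if some design makes $z=0$ UGASp. That is, the statement
\[
|z(0)|\leq\delta\ \Longrightarrow\ \Pb\Big(\sup_{t\geq T}|z(t)|>R\Big)\leq\varrho
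\]
holds for all admissible $w$ in each of the following senses.

(a1) With $T=0$: for all $R,\varrho>0$ and some $\delta>0$.

(a2) With $T=0$: for all $\delta,\varrho>0$ and some $R>0$.

(b) For all $\delta,R,\varrho>0$ and some $T>0$.

\noindent The plant is \emph{strongly unstabilizable} if there is $j\in\bar N$ such that, for every design and every initial state with $\zeta_j(0)>0$, some admissible $w$ gives $\sup_t|x(t)|=\infty$ almost surely.

In the second definition, the initial state may be arbitrarily small and may be known to the design.

\subsection{Constraints}

\textbf{Condition 1.} There is $\theta\in(0,p)$ with $\theta\leq r$ such that, for $\sigma:=\min\{1,\theta\}$,
\begin{equation}\label{c1}
\rho_\theta^{\,\sigma/\theta}<\frac{(1-B^\sigma)\big(1-A^{-(p-\theta)\sigma/\theta}\big)}{6A^2}.
\end{equation}

\textbf{Condition 2.} With $\kappa:=\beta B^4/(16\,\ee A)\in(0,1)$,
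\begin{equation}\label{c2}
\rho_p\geq22\,(A/\kappa)^p .
\end{equation}

Condition 1 will give stabilizability and Condition 2 will exclude it. Neither right-hand side depends on $N$ or $C$.

\subsection{Stability Guarantee}

Let sensor $i$ send $x_i(k)$ at every integer time $k$. With $\hat x_i[0]:=0$, use the decentralized controller
\begin{equation}\label{ctrl}
\begin{split}
u_i(t)&=-\frac{aA}{A-1}\,\hat x_i[k],\qquad t\in[k,k+1),\\
\hat x_i[k+1]&=(1-\ell_{ik})A\big(x_i(k)-\hat x_i[k]\big).
\end{split}
\end{equation}
It is causal because $\tau_{mad}<1$. Put $e[k]:=x(k)-\hat x[k]$ and $e[-1]:=0$. Let $X_i[k]$ and $Y_i[k]$ be the maxima of $|x_i|$ and $y_i$ on $[k,k+1]$, and let $W_i[k]:=\int_k^{k+1}|w_i|\,dt$.

\textbf{Proposition 2.} Let $0<\theta<p$ and $\sigma:=\min\{1,\theta\}$. Let $\nu(V)$ denote either $|V|$ or $(\sum_iv_i|V_i|^\theta)^{1/\theta}$ with all $v_i>0$. Suppose that:

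1) $\nu(W[k])\leq g\,\nu(Y[k])$ for all $k$ and all admissible $w$;

2) the numbers $\pi_n\leq Nq^n$, with $\pi_0=1$, satisfy $\E\,\nu(\chi\circ V)^\theta\leq\pi_n\nu(V)^\theta$ for all $V\in\mathbb R^N$ when the entries of $\chi$ are independent Bernoulli variables of mean $q^n$;

3) $6A^2Gg^\sigma<1-B^\sigma$, where $G:=\sum_{n\geq0}(A^{n\theta}\pi_n)^{\sigma/\theta}$.

\noindent Then there are $K>0$ and $\mu>1$ such that, under (\ref{ctrl}),
\begin{equation}\label{decay}
\E\sup_{t\geq T}|z(t)|^\theta\leq K\mu^{-T}|z(0)|^\theta
\end{equation}
for all $T\geq0$ and all admissible $w$. In particular, the plant is stabilizable.

\textbf{Proof:} For $s\in[0,1]$, integrating (\ref{plant}) gives
\[
\begin{split}
x_i(k+s)={}&\ee^{as}e_i[k]+\frac{A-\ee^{as}}{A-1}\hat x_i[k]\\
&+\int_0^s\ee^{a(s-s')}w_i(k+s')\,ds'.
\end{split}
\]
The coefficient of $\hat x_i[k]$ lies in $[0,1]$ and vanishes at $s=1$. Also $|\hat x_i[k]|\leq A|e_i[k-1]|$. Hence
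\begin{subequations}\label{rec}
\begin{align}
|e_i[k+1]|&\leq\ell_{ik}A|e_i[k]|+AW_i[k],\label{ra}\\
X_i[k]&\leq A\big(|e_i[k]|+|e_i[k-1]|+W_i[k]\big),\label{rb}\\
\zeta_i(k+1)&\leq B\zeta_i(k)+X_i[k],\label{rc}\\
Y_i[k]&\leq\zeta_i(k)+X_i[k].\label{rd}
\end{align}
\end{subequations}
Let $\chi_i^{k,n}:=\ell_{i,k-n}\cdots\ell_{i,k-1}$, with $\chi_i^{k,0}:=1$. Iterating (\ref{ra}) yields
\begin{equation}\label{unroll}
\begin{split}
|e_i[k]|\leq{}&A^k\chi_i^{k,k}|x_i(0)|\\
&+\sum_{n=0}^{k-1}A^{n+1}\chi_i^{k,n}W_i[k-1-n].
\end{split}
\end{equation}
By causality, $\chi^{k,n}$ is independent of $W[k-1-n]$.

For $\mu>1$ with $\mu qA^\theta<1$ and a finite horizon $H$, define
\[
\|V\|:=\Big(\sum_{k=0}^{H}\mu^k\,\E\,\nu(V[k])^\theta\Big)^{\sigma/\theta}.
\]
This functional is monotone in the absolute values of the entries and homogeneous of degree $\sigma$. It is subadditive, because $\nu^\theta$ is subadditive for $\theta\leq1$ and Minkowski's inequality applies for $\theta\geq1$. Delaying a sequence by $n$ steps multiplies it by at most $\mu^{n\sigma/\theta}$. It is finite for all sequences in (\ref{rec}), since Gronwall's inequality bounds them deterministically on a finite horizon.

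Write $\lesssim$ for an inequality that holds, uniformly in $H$ and $w$, after its right side is multiplied by a factor tending to $1$ as $\mu\downarrow1$ and a constant multiple of $|z(0)|^\sigma$ is added. From (\ref{unroll}) and 2) we obtain $\|e\|\lesssim A^\sigma G\|W\|$. The series involved converge uniformly near $\mu=1$ because $\pi_n\leq Nq^n$. Since $G\geq1$, (\ref{rb}) gives $\|X\|\lesssim3A^2G\|W\|$, and (\ref{rc}) gives $\|\zeta\|\lesssim\|X\|/(1-B^\sigma)$. By (\ref{rd}) and 1),
\[
\|Y\|\lesssim\frac{2\|X\|}{1-B^\sigma}\lesssim\frac{6A^2Gg^\sigma}{1-B^\sigma}\,\|Y\| .
\]
By 3), we can fix $\mu>1$ so that $\|Y\|$ is at most a constant times $|z(0)|^\sigma$ for all $H$. Letting $H\to\infty$ proves (\ref{decay}). Markov's inequality then gives (a1), (a2) and (b). \qed

\textbf{Theorem 1.} Under (\ref{S}) and Condition 1, the design (\ref{ctrl}) satisfies (\ref{decay}), so the plant is stabilizable.

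\textbf{Proof:} Choose $g$ with $g^\theta>\rho_\theta$ such that $g^\sigma$ is still below the right side of (\ref{c1}). There is a positive vector $v$ with $\sum_iv_ic_{ij}^\theta\leq g^\theta v_j$ for all $j$. Since $\theta\leq r$, (\ref{S}) gives $W_i[k]^\theta\leq\sum_jc_{ij}^\theta Y_j[k]^\theta$. Thus item 1) of Proposition 2 holds for the weighted choice of $\nu$. Item 2) holds with $\pi_n=q^n$. Then $G=(1-A^{-(p-\theta)\sigma/\theta})^{-1}$, and item 3) follows from the choice of $g$. \qed

\subsection{Loss of Stability}

Let $\xi_{ik},\xi'_{ik}$ be independent and uniform on $[-1,1]$, and independent of all other randomness. We say that \emph{$j$ excites $i$ in slot $k$} if $c_{ij}>0$ and
\begin{equation}\label{excite}
w_i(t)=Bc_{ij}\zeta_j(k)\times
\begin{cases}\xi_{ik},&t\in[k,k+\frac12),\\ \xi'_{ik},&t\in[k+\frac12,k+1).\end{cases}
\end{equation}
A \emph{schedule} is a rule that determines the excitations in slot $k$ from the marks of the slots up to $k-2$, and excites each subsystem at most once per slot. Outside its excitations, $w_i=0$. Since $\zeta_j(t)\geq B\zeta_j(k)$ in slot $k$, every schedule defines a signal that is admissible under (\ref{S}) for every $r$.

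A \emph{chain} of a schedule is an infinite sequence $(j_m,k_m,n_m)_{m\geq0}$, determined by the marks, with $k_0=0$, $n_m\in\mathbb Z_{\geq0}$, and the following properties.

C1. Subsystem $j_m$ excites $j_{m+1}$ in slot $k_m$.

C2. The marks of $j_{m+1}$ in the $n_m$ slots starting from $k_m$ are all equal to $1$.

C3. $k_m+\max\{1,n_m\}\leq k_{m+1}\leq k_m+n_m+2$.

C4. Subsystem $j_{m+1}$ excites no subsystem in the slots strictly between $k_m$ and $k_{m+1}$.

Property C4 prevents the controller from learning about an interrupted subsystem through its neighbors. The next lemma shows that no design can remove more than a constant factor per link from the open-loop growth along a chain.

\textbf{Lemma 1.} For every design, every schedule and every chain with $\zeta_{j_0}(0)>0$, almost surely
\[
\begin{split}
\liminf_{M\to\infty}\frac1M\Big[&\ln\zeta_{j_M}(k_M)\\
&-\sum_{m<M}\ln\big(\kappa\,c_{j_{m+1}j_m}A^{n_m}\big)\Big]\geq0 .
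\end{split}
\]

\textbf{Proof:} Let $\mathcal G_m$ be generated by all pairs of Proposition 1, the seed of the design, and all variables $\xi,\xi'$ except those used by the links $m,m+1,\ldots$ of the chain. Then $\zeta_{j_m}(k_m)$ is $\mathcal G_m$-measurable. Because the chain is determined by the marks, the two variables $\xi,\xi'$ of link $m$ remain independent and uniform given $\mathcal G_m$.

Write $j,i,k,n$ for $j_m,j_{m+1},k_m,n_m$, and put $b:=Bc_{ij}\zeta_j(k)$. Assume inductively that $b>0$ almost surely. Let $I$ be the unit interval that ends at $k+\max\{1,n\}$. We claim that
\begin{equation}\label{anti}
\Pb\Big(\int_I|x_i|\,dt\leq\frac{s\,bA^{n-1}}{16}\ \Big|\ \mathcal G_m\Big)\leq s,\qquad s>0 .
\end{equation}
We use the bound $\Pb(|\alpha_0+\alpha_1\xi|\leq s\alpha_1)\leq s$, valid for all real $\alpha_0$ and all $\alpha_1>0$.

Suppose that $n\geq1$. By C2, no packet sent on $\mathcal N_i$ during $[k,k+n)$ is delivered, whatever the value of $\xi$. By C4 and Assumption 3, the input $u$ and the other subsystems do not depend on $\xi$ up to time $k+n$. Hence, given $\mathcal G_m$ and $\xi'$, the value $x_i(t)$ is affine in $\xi$ for $t\in[k+n-\frac12,k+n]$, with slope
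\[
b\int_k^{k+1/2}\ee^{a(t-t')}dt'\geq\tfrac12\,bA^{n-1}.
\]
The integral of $x_i$ over this half of $I$ is therefore affine in $\xi$ with slope at least $bA^{n-1}/4$. This gives (\ref{anti}).

Suppose that $n=0$, so that $I$ is slot $k$. Consider the modified run in which all packets sent on $\mathcal N_i$ from time $k$ onward are discarded. In that run, the integral of $x_i$ over the first half of $I$ is affine in $\xi$, with slope at least $b/8$. The actual run agrees with it on that half whenever $\mathcal N_i$ does not transmit there. So the event that $\mathcal N_i$ does not transmit in the first half and $\int_I|x_i|\,dt\leq sb/16$ has conditional probability at most $s/2$. The same bound holds for the second half, by conditioning also on $\xi$, discarding packets from time $k+\frac12$, and using $\xi'$. At least one half contains no transmission, and $A^{-1}<1$. This proves (\ref{anti}).

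By C3, $I\subset[k_{m+1}-3,k_{m+1}]$, so (\ref{plant}) gives $\zeta_i(k_{m+1})\geq\beta B^3\int_I|x_i|\,dt$. Consequently,
\[
U_m:=\frac{\zeta_i(k_{m+1})}{\ee\kappa\,c_{ij}A^n\zeta_j(k)}
\]
satisfies $\Pb(U_m\leq s\mid\mathcal G_m)\leq s$. In particular $U_m>0$ almost surely, which continues the induction. The variable $L_m:=\max\{0,-\ln U_m\}$ is $\mathcal G_{m+1}$-measurable and is conditionally dominated by an exponential variable of mean one. Summing $\ln U_m\geq-L_m$ and applying (SL) proves the lemma. \qed

It remains to choose a good chain without knowing when the interruptions will end. Consider finitely many candidates with positive weights $s_i$ that sum to one. Marks are read one at a time in rounds $1,2,\ldots$. In each round, one fresh mark $\ell$ is read for every candidate of positive weight, in a fixed order, and the weight of that candidate is multiplied by $\ell/q$.

\textbf{Lemma 2.} There is an almost surely finite stopping rule that selects a candidate whose current weight is at least $\frac q8(\frac38)^J$, where $J\in\mathbb Z_{\geq0}$ satisfies $\Pb(J\geq m)\leq2^{-m}$ for all $m\geq0$.

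\textbf{Proof:} Let $S:=\sum_is_i$ and $Q:=\sum_is_i^2$. Each reading multiplies one weight by an independent factor of mean one. Therefore $S$ and $S^2-Q=\sum_{i\neq i'}s_is_{i'}$ are both martingales.

Divide the readings into phases, and let $S_0$ be the value of $S$ at the start of the current phase. As soon as some weight is at least $qS_0/8$, select that candidate and stop. If $S\leq S_0/2$ occurs first, declare the phase failed and start a new one. Every reading either removes a candidate or multiplies its weight by $1/q$. So, given its initial weights, a phase has bounded length.

Consider a phase that does not stop at once, and condition on its start. Before each reading all weights are below $qS_0/8$, so at the end of the phase they are below $S_0/8$. Optional stopping gives
\[
\E(S_{\rm end}-S_0)^2=\E Q_{\rm end}-Q_0\leq\frac{S_0}8\,\E S_{\rm end}=\frac{S_0^2}8 .
\]
By Chebyshev's inequality, the phase fails with probability at most $1/2$. If it fails, its last reading lowers $S$ from above $S_0/2$ by less than $S_0/8$, so $S_{\rm end}\geq3S_0/8$. The lemma follows with $J$ equal to the number of failed phases. \qed

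\textbf{Theorem 2.} Under (\ref{S}) with any $r\in[1,\infty]$, Condition 2 implies that the plant is strongly unstabilizable.

\textbf{Proof:} Restrict $[c_{ij}^{\,p}]$ to an irreducible diagonal block with spectral radius $\rho_p$. On this block there is a positive vector $v$ with $\sum_iv_ic_{ij}^p=\rho_pv_j$. Choose $j_0$ in the block, let $\zeta_{j_0}(0)>0$, and put $k_0:=0$.

Given $j=j_m$ and $k=k_m$, let $j$ excite, in slot $k$, every $i$ in the block with $c_{ij}>0$. Apply Lemma 2 to these candidates, with initial weights
\[
s_i:=\frac{v_ic_{ij}^p}{\rho_pv_j},
\]
where round $l$ reads the marks $\ell_{i,k+l-1}$. Let $l^*$ be the round of the last reading, with $l^*:=1$ if there is none. Let $j_{m+1}$ be the selected candidate, and let $n_m\in\{l^*-1,l^*\}$ be the number of its marks that were read. All of these marks equal $1$. Put $k_{m+1}:=k+l^*+1$, and make no further excitation before that slot.

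The marks that were read belong to slots up to $k_{m+1}-2$, so this rule is a schedule. Properties C1--C4 hold by construction. Each stage reads only marks of slots later than those read in earlier stages, so Lemma 2 applies conditionally on these stages.

The final weight of $j_{m+1}$ is its initial weight times $q^{-n_m}=A^{pn_m}$. Hence
\[
\big(c_{j_{m+1}j_m}A^{n_m}\big)^p\geq\rho_p\,\frac{v_{j_m}}{v_{j_{m+1}}}\,\frac q8\Big(\frac38\Big)^{J_m},
\]
where the $J_m$ satisfy the hypotheses of (SL). The ratios of the $v_j$ telescope. Lemma 1, (\ref{qp}) and (\ref{c2}) now give, almost surely,
\[
\liminf_{M\to\infty}\frac{\ln\zeta_{j_M}(k_M)}M\geq\frac1p\ln\frac{3q\rho_p\kappa^p}{64}\geq\frac1p\ln\frac{66}{64}>0 .
\]
Thus $\zeta$ is unbounded, and by (\ref{plant}) so is $x$. \qed

By Fubini's theorem, the same conclusion holds for almost every fixed value of the seed of $w$. The coupling therefore needs no randomness of its own.

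\subsection{Critical Attack Rate}

We first express Condition 1 through $\rho_p$ and show that its distance from Condition 2 cannot be removed.

\textbf{Theorem 3.} Consider (\ref{S}) with $p\leq r$, and let $\bar p:=\max\{1,p\}$. There are positive constants $K_1,K_2,D_0$, depending only on $a,\beta,p$, with the following properties.

1) If $C$ has out-degree at most $D$, where $D\geq8$, and $\rho_p\leq K_1(\ln D)^{-\bar p}$, then the plant is stabilizable.

2) For each integer $D\geq D_0$, there is a strongly unstabilizable plant with out-degree $D$ and $\rho_p\leq K_2/\ln D$.

3) For each integer $D\geq D_0$, there is a strongly unstabilizable plant with out-degree $D$ and $\rho_p\leq K_2(\ln\ln D/\ln D)^p$.

\textbf{Proof:} 1) Take $\theta:=p(1-1/\ln D)\geq p/2$. For any $\rho>\rho_p$, choose a positive $v$ with $\sum_iv_ic_{ij}^p\leq\rho v_j$. H\"older's inequality gives
\[
\sum_iv_i^{\theta/p}c_{ij}^\theta\leq D^{1-\theta/p}(\rho v_j)^{\theta/p}.
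\]
Thus $\rho_\theta\leq\ee\,\rho_p^{\theta/p}$. For $K_1\leq1$, it follows that
\[
\rho_\theta\leq\ee^{1+\bar p}K_1^{1/2}(\ln D)^{-\bar p}.
\]
The right side of (\ref{c1}) is at least $K'/\ln D$ for some $K'=K'(a,\beta,p)\in(0,1)$, and $\theta/\sigma\leq\bar p$. So Condition 1 holds if $\ee^{1+\bar p}K_1^{1/2}<(K')^{\bar p}$.

2) Take a full $D$-ary tree of depth $L$, with an edge from each parent to each of its children and from each leaf to the root. Set $c_{ij}:=c$ if there is an edge from $j$ to $i$, and $c_{ij}:=0$ otherwise. Then $\rho_p\leq Dc^p$.

If a node is excited in slot $k$ and its first zero mark from then on is in slot $k+n$, call $n$ its \emph{outage} and $k+n+2$ its \emph{release slot}. The root excites its children in slot $0$. Afterwards, every excited node that is not a leaf excites its children in its release slot. Among the leaves, only the last one to be released excites the root, in its release slot, with ties broken by a fixed order. The cycle then repeats. A release in slot $k'$ is determined by the marks up to slot $k'-2$, so this rule is a schedule.

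Following the path from the root to the last leaf and back in every cycle gives a chain, whose $n_m$ are the outages. The outages are i.i.d. with $\Pb(n\geq m)=q^m$. The last leaf maximizes the sum of the outages at depths $1,\ldots,L$ along its path. Call this maximum $M_L$. By Lemma 1 and the strong law over the cycles, the plant is strongly unstabilizable if
\begin{equation}\label{cycle}
(L+1)\ln(c\kappa)+a\,\E M_L>0 .
\end{equation}

The Hammersley--Kingman--Biggins theorem \cite{biggins} states that, for i.i.d. nonnegative weights $n$ on a $D$-ary tree with some finite exponential moment,
\[
\frac{M_L}L\to\gamma:=\inf_{t>0}\frac1t\ln\big(D\,\E\,\ee^{tn}\big)\quad\text{almost surely}.
\]
By Fatou's lemma, $\liminf_L\E M_L/L\geq\gamma$. Put $\eta:=ap=\ln(1/q)$ and $D':=(1-q)D/\eta$, and let $D$ be so large that $D'>1$. The moment $\E\,\ee^{tn}$ is infinite for $t\geq\eta$. For $t=\eta(1-s)$ with $0<s<1$, it equals $(1-q)/(1-\ee^{-\eta s})\geq(1-q)/(\eta s)$. Hence
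\[
\begin{split}
\eta\gamma&\geq\inf_{0<s<1}\frac{\ln(D'/s)}{1-s}\geq\inf_{s>0}\big[(1+s)\ln D'-\ln s\big]\\
&=1+\ln(D'\ln D').
\end{split}
\]
Choose $c$ by $(c\kappa)^pD'\ln D'=1$. Then $\ln(c\kappa)+a\gamma\geq1/p$, so (\ref{cycle}) holds for large $L$. Finally,
\[
\rho_p\leq Dc^p=\frac{\eta}{(1-q)\kappa^p\ln D'} .
\]

3) Let $N:=D$ be large, and put
\[
\delta:=(p+1)(a+1)\frac{\ln\ln N}{\ln N},\qquad c:=\delta N^{-1/p},
\]
so that $1/\ln N\leq\delta\leq1$. Set $c_{ii}:=2\delta$ and $c_{ij}:=2c$ for $i\neq j$. Then $\rho_p\leq2(2\delta)^p$, and all causal signals
\begin{equation}\label{shift}
w=\delta x+w',\qquad|w_i'|\leq c\max_jy_j,
\end{equation}
are admissible. With $w'$ regarded as the coupling, the plant has pole $a+\delta$, exponent $p':=pa/(a+\delta)$, and all gains equal to $c$. The left side of (\ref{c2}) for this plant is
\[
Nc^{p'}=N^{\delta/(a+\delta)}\delta^{p'}\geq(\ln N)^{p+1}\delta^p\geq\ln N .
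\]
The right side stays bounded, since $a+\delta\leq a+1$ and $p'\leq p$. Theorem 2 therefore applies for large $N$. \qed

The logarithmic factor has little effect on the attack rate. For a matrix $C$ with $c_*:=\max_{i,j}c_{ij}\in(0,1)$, define
\[
d(C):=\inf\{\theta>0:\rho_\theta\leq1\}.
\]
When $d(C)>0$, it is the unique root of $\rho_\theta=1$, that is, the Mauldin--Williams dimension of $C$ \cite{mw}.

\textbf{Theorem 4.} Consider (\ref{S}), and fix $d_0\in(0,r)$. There are $K>0$ and $c_0\in(0,1)$, depending only on $a,\beta,r,d_0$, such that the following holds for every $N$ and every $C$ with $0<c_*\leq c_0$ and $d(C)\leq d_0$. The plant is stabilizable if
\[
p\geq d(C)+K\,\frac{\ln\ln(1/c_*)}{\ln(1/c_*)},
\]
and it is strongly unstabilizable if
\[
p\leq d(C)-\frac{K}{\ln(1/c_*)} .
\]

\textbf{Proof:} Write $d:=d(C)$ and $\Lambda:=\ln(1/c_*)$. Entrywise comparison gives $\rho_{\theta+s}\leq c_*^s\rho_\theta$ for $s\geq0$. Hence $\rho_\theta\leq\ee^{-\Lambda(\theta-d)}$ for $\theta>d$, and $\rho_\theta\geq\ee^{\Lambda(d-\theta)}$ for $0<\theta<d$.

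If $p\leq d-K/\Lambda$, then $\rho_p\geq\ee^K$. Condition 2 follows once $\ee^K\geq22(A/\kappa)^{d_0}$.

For the other statement, put $\delta:=3(d_0+1)(\ln\Lambda)/\Lambda$ and $\theta:=d+\delta$. Take $K\geq6(d_0+1)$, so that $p-\theta\geq\delta$. For small $c_0$ we have $1/\Lambda\leq\delta\leq1$ and $\theta\leq r$. Moreover, $\sigma\geq\delta$ and $\sigma/\theta\geq1/(d_0+1)$. The left side of (\ref{c1}) is then at most $\Lambda^{-3}$. Its right side is at least a positive constant times $\delta^2\geq\Lambda^{-2}$, the constant depending only on $a,\beta,d_0$. Thus Condition 1 holds for small $c_0$. \qed

Along any sequence of matrices with $c_*\to0$ and $d(C)\to d\in(0,r)$, the largest tolerable attack rate therefore converges to the solution $\lambda$ of
\begin{equation}\label{crit}
1-\E\,\ee^{-\lambda\tau}=\ee^{-d\,a\,\tau_{miet}},
\end{equation}
written here in the original time units.

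We turn to couplings about which only a Euclidean gain is known. Let $\varepsilon^*(N)$ be the supremum of those $\varepsilon$ for which the plant with (\ref{U}) is stabilizable.

\textbf{Theorem 5.} There are positive constants $K_3,K_4,N_0$, depending only on $a,\beta,p$, such that for $N\geq N_0$,
\begin{align*}
K_3N^{\frac12-\frac1p}&\leq\varepsilon^*(N)\leq K_4N^{\frac12-\frac1p},&&p<2,\\
\frac{K_3}{\ln N}&\leq\varepsilon^*(N)\leq\frac{K_4\ln\ln N}{\ln N},&&p=2,\\
K_3&\leq\varepsilon^*(N)\leq K_4,&&p>2 .
\end{align*}
The lower bounds are achieved by the design (\ref{ctrl}).

\textbf{Proof:} We begin with the upper bounds. The class (\ref{U}) contains the class (\ref{S}) with $r=\infty$ and all $c_{ij}=\varepsilon/\sqrt N$, for which $\rho_p=N^{1-p/2}\varepsilon^p$. Theorem 2 then settles $p<2$. For $p>2$, apply Theorem 2 to the matrix whose only nonzero entry is $c_{11}=\varepsilon$. For $p=2$, the signals (\ref{shift}) satisfy $|w|\leq2\delta|y|$, so the proof of Theorem 3, item 3), gives $\varepsilon^*(N)\leq2\delta$.

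For the lower bounds, apply Proposition 2 with $\nu=|\cdot|$. Item 1) holds with $g=\varepsilon$, since $|W[k]|\leq\int_k^{k+1}|w|\,dt\leq\varepsilon|Y[k]|$. If $p>2$, take $\theta=2$ and $\pi_n=q^n$. Then $G$ is finite and does not depend on $N$.

If $p\leq2$, take $\theta=\sigma=p/2$. H\"older's inequality gives
\[
\E|\chi\circ V|^\theta\leq\big(\E|\chi\circ V|^2\big)^{\theta/2}\,\Pb(\chi\neq0)^{1-\theta/2}.
\]
So item 2) holds with $\pi_n=q^{n\theta/2}\min\{1,Nq^n\}^{1-\theta/2}$, and
\[
G=\sum_{n\geq0}A^{n\theta(1-p/2)}\min\{1,Nq^n\}^{1-\theta/2}.
\]
Let $n_0:=\ln N/(ap)$. As a function of real $n$, the summand equals $N^{\theta(1/p-1/2)}$ at $n_0$. Beyond $n_0$ it decreases geometrically with ratio $A^{\theta-p}$. Before $n_0$ it increases geometrically if $p<2$, and it equals $1$ if $p=2$. Therefore $G=O(N^{\theta(1/p-1/2)})$ for $p<2$, and $G=O(\ln N)$ for $p=2$. Item 3) requires only that $G\varepsilon^\theta$ be below a constant, which proves the claim. \qed

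Theorem 5 limits what can be deduced from gain data that ignore the number of networks. Take the emulated controller $u=-(a+1)(x+\tilde e)$, where $\tilde e$ is the network-induced error, and let $V:=|x|^2+|\zeta|^2/(2\beta)$. Under (\ref{U}), Young's inequality gives
\[
\dot V\leq-\big(\tfrac12-2\varepsilon^2\big)|z|^2+2(a+1)^2|\tilde e|^2 .
\]
For $0<\varepsilon<1/2$, this is an $\mathcal L_2$-gain inequality of the kind used in emulation designs, and its constants do not depend on $N$. Yet if $p\leq2$, no design stabilizes the plant once $N$ is large enough.

\section{Numerical Example}\label{s4}

We take the network data from the example in \cite{zjs}: $\tau_{miet}=0.016$~s, and an exponential delay of rate $100\ \mathrm s^{-1}$, which we condition to be at most $0.012$~s. We choose the pole $a=10\ \mathrm s^{-1}$. Then
\[
\E\,\ee^{-\lambda\tau}=\frac{100}{100+\lambda}\cdot\frac{1-\ee^{-0.012(100+\lambda)}}{1-\ee^{-1.2}} .
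\]
Any condition that forces $\lambda\tau_{miet}<1$ certifies fewer than $62.5$ attacks per second on each network.

Let $r=\infty$, and let each subsystem act on exactly $D$ subsystems with normalized gain $D^{-\alpha}$. Then $\rho_\theta=D^{1-\alpha\theta}$ and $d(C)=1/\alpha$. By (\ref{crit}), the largest rate that any design can tolerate has the following limits as $D\to\infty$.
\begin{center}
\begin{tabular}{ccc}
\hline
gain per edge & $d(C)$ & limiting rate ($\mathrm s^{-1}$, rounded)\\
\hline
$D^{-1/2}$ & $2$ & $422$\\
$D^{-1}$ & $1$ & $868$\\
$D^{-2}$ & $1/2$ & $1761$\\
\hline
\end{tabular}
\end{center}
Under (\ref{U}), the first of these rates is the exact boundary for the existence of a coupling margin independent of $N$. At the second rate the margin has order $N^{-1/2}$, and at the third it has order $N^{-3/2}$. These values are asymptotic. The constants in Conditions 1 and 2 have not been optimized, and they leave a wide interval for small graphs.

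\section{Conclusion}\label{s5}

For identical scalar subsystems with uncertain dynamic coupling, Pp-DoS attacks and short stochastic delays affect our bounds only through the exponent $p$. For $p\leq r$, the spectral radius of the entrywise $p$th power of the gain matrix decides stabilizability in probability up to a power of the logarithm of the out-degree, and such a factor cannot be avoided. This yields the formula (\ref{crit}) for the critical attack rate under weak coupling. Under a Euclidean gain bound, rates beyond the mean-square threshold remain tolerable, but only with a coupling gain that decreases as a power of the number of networks.

The plant class is narrower than that of \cite{zjs}, and medium access protocols are not considered. The converse uses the memory of the coupling and its freedom to react to past losses, so it makes no claim about a fixed coupling known to the designer. A power of $\ln\ln D$ remains open in Theorem 3 for $p>1$, and a factor $\ln\ln N$ remains open in Theorem 5 for $p=2$. Vector subsystems and networks with different exponents are left for future work.

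\end{document}
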